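# A SHORT PROOF OF THE UNIVARIATE RATE FOR OPERATIONAL TIME, WITH A CORRECTION TO THE ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the estimation of the time transformation $\phi$ in the density model $p(x,y)=f_1(x)f_2(y\phi(x))$ on a triangle. The setting is that of Lee, Mammen, Nielsen and Park (2017): $p$ is positive and twice continuously differentiable, an identifiability condition holds, and the bandwidths are of order $n^{-1/5}$. Their main theorem asserts univariate pointwise, integrated and uniform rates for a plug-in estimator, away from the endpoint $x=1$. We give a short, self-contained proof of an expansion of that estimator. The expansion contains a bias of order $n^{-1/5}$, so the theorem as printed fails whenever $\phi$ is not constant. The same argument proves all three asserted rates, under the same assumptions, once one explicit term is subtracted from the denominator of the estimator.

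## 1. Introduction

An in-sample forecast fits a structured density on the region where data are available and evaluates the fitted components on a region that lies in the future. Lee et al. (2015) and Mammen, Martínez Miranda and Nielsen (2015) developed the method for multiplicative densities; see Lee et al. (2018) for a review. Lee et al. (2017), hereafter LMNP, let the speed of development depend on the starting time through the model $p(x,y)=f_1(x)f_2(y\phi(x))$. Their estimator $\hat\phi$ is built from estimated partial derivatives of $p$, which converge only at the rate $n^{-1/10}$. Their main result, Theorem 2, states that $\hat\phi$ nevertheless converges at the rate $n^{-2/5}$.

That statement needs a correction. We show that $\hat\phi$ has a bias of order $n^{-1/5}$ unless $\phi$ is constant, and one of the simulation models of LMNP is a counterexample. The theorem therefore cannot be proved in its printed form. Under its hypotheses, we prove its three bounds for $\hat\phi$ after the bias is removed, and also for a fully data-based estimator $\tilde\phi$ that differs from $\hat\phi$ by one term.

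The only earlier argument that we know is the one in the Appendix of LMNP. It expands a ratio to third order, bounds a fourth-order remainder, and uses auxiliary kernel estimators, integration by parts and U-statistics. The higher-order terms and the integrated and uniform bounds are only outlined there. Our proof is simpler in three respects.

1. The ratio is expanded to first order only, and the whole remainder is bounded by its expectation.
2. One translation inequality gives both the bias and the variance of the linear term.
3. The quadratic term is kept in one piece. Under Poisson sampling it is a sum over strips, alternate strips are independent, and Kolmogorov's inequality applies.

All three rates then follow from a single expansion. No result of LMNP is assumed.

The model, the identification formula and $\hat\phi$ are due to LMNP. We also borrow their separation of a boundary strip from the interior, and their observation that the symmetry of the kernel cancels a mixed second moment. The bias that arises from squaring a kernel estimator is well known; see Hall and Marron (1987) and Bickel and Ritov (1988). Cattaneo, Crump and Jansson (2013) call it nonlinearity bias, and Cattaneo and Jansson (2020) discuss its removal by subtraction. Here the subtraction takes the form of the classical correction for attenuation [Fuller (1987)]. Gaining an order in the bias from the smoothness of a second factor is also a familiar device; compare Giné and Nickl (2008). Our comparison with a Poisson sample is a version of a standard inequality [Giné, Mason and Zaitsev (2003), Lemma 2.1], and we include its proof.

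## 2. The model

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent with density

$$
p(u,v)=f_1(u)f_2(v\phi(u)),\qquad (u,v)\in\mathcal I=\{(u,v):u,v\ge0,\ u+v\le1\}. \tag{2.1}
$$

As in LMNP, the functions $f_1,f_2,\phi$ are differentiable, positive and bounded away from zero, $\phi(0)=1$, and the following conditions hold.

**(A1)** There is no $c>0$ such that $\psi(z)=zf_2'(z)/f_2(z)$ is constant a.e. on $(0,c)$.

**(A2)** The density $p$ is twice continuously differentiable and bounded away from zero on $\mathcal I$.

Write $\mathbf p=(p_0,p_1,p_2)=(p,\partial p/\partial u,\partial p/\partial v)$, and denote the average over a vertical section by

$$
\langle f\rangle(u)=\frac1{1-u}\int_0^{1-u}f(u,v)\,dv=\int_0^1f(u,(1-u)r)\,dr .
$$

The second form shows that $\langle f\rangle$ is Lipschitz whenever $f$ is.

Put $a=p_1/p$, $b=vp_2/p$ and $\beta=\phi'/\phi$. Differentiating (2.1) gives

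$$
b(u,v)=\psi(v\phi(u)),\qquad a(u,v)=f_1'(u)/f_1(u)+\beta(u)\,b(u,v).
$$

Thus $\beta(u)$ is the slope of an exact linear relation between $a$ and $b$ on the section at $u$. The variance $D=\langle b^2\rangle-\langle b\rangle^2$ is continuous, and by (A1) it is positive on $[0,1)$. With

$$
G=(\langle a\rangle,\langle b\rangle,\langle ab\rangle,\langle b^2\rangle),\qquad
\Phi(y_1,y_2,y_3,y_4)=\frac{y_3-y_1y_2}{y_4-y_2^2},
$$

the least squares formula for a slope gives $\beta=\Phi(G)$. Hence

$$
\phi(x)=\exp\int_0^x\Phi(G(u))\,du,\qquad 0\le x<1. \tag{2.2}
$$

The entries of $G$ are $G_{10},G_{01},G_{11},G_{02}$ in the notation of LMNP.

## 3. Estimation of time transformation

For a kernel $K$, bandwidths $h_1,h_2$ and $t\in\mathbb R^2$, let

$$
K_h(t)=\frac{K(t_1/h_1)K(t_2/h_2)}{h_1h_2},\qquad
\mathbf a(t)=\Big(1,\frac{t_1}{h_1},\frac{t_2}{h_2},\frac{t_1^2}{h_1^2},\frac{t_1t_2}{h_1h_2},\frac{t_2^2}{h_2^2}\Big)^{\top}.
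$$

For $s\in\mathcal I$, put $\mathbf A(s)=\int_{\mathcal I}\mathbf a(z-s)\mathbf a(z-s)^\top K_h(z-s)\,dz$. Define $k_j(s,z)$ by letting $k_0$, $h_1k_1$ and $h_2k_2$ be the first three entries of $\mathbf A(s)^{-1}\mathbf a(z-s)K_h(z-s)$. The local quadratic estimator of $\mathbf p$ has entries

$$
\hat p_j(s)=n^{-1}\sum_i k_j(s,Z_i),\qquad j=0,1,2. \tag{3.1}
$$

Replacing $\mathbf p$ by $\hat{\mathbf p}$ in $G$ gives $\hat G=(\hat G_{10},\hat G_{01},\hat G_{11},\hat G_{02})$. The estimator of LMNP is

$$
\hat\phi(x)=\exp\int_0^x\Phi(\hat G(u))\,du. \tag{3.2}
$$

An informal argument shows what must be corrected. The quantity $\Phi(\hat G)$ is a regression slope computed from a noisy regressor. In the interior of $\mathcal I$, the variance of $\hat p_2$ is approximately $\lambda_np$, where

$$
\lambda_n=\frac{\int K(r)^2\,dr\int r^2K(r)^2\,dr}{\nu_2^2\,nh_1h_2^3},\qquad \nu_2=\int r^2K(r)\,dr .
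$$

The noise therefore inflates the denominator of the slope by about $\lambda_nM$, where $M=\langle v^2/p\rangle$. For bandwidths of order $n^{-1/5}$ this is a systematic error of order $n^{-1/5}$, and integration does not reduce it. We expect it to shift $\log\hat\phi(x)$ by $-\lambda_nB(x)$, where

$$
B(x)=\int_0^x\frac{\beta(u)M(u)}{D(u)}\,du. \tag{3.3}
$$

Accordingly, we put $\hat M=\langle v^2/\hat p_0\rangle$ and define

$$
\tilde\phi(x)=\exp\int_0^x\frac{\hat G_{11}-\hat G_{10}\hat G_{01}}{\hat G_{02}-\hat G_{01}^2-\lambda_n\hat M}(u)\,du. \tag{3.4}
$$

Either estimator is set to one at any $x$ where its formula is undefined. The remaining conditions are again those of LMNP.

**(A3)** The kernel $K$ is a symmetric Lipschitz probability density with support $[-1,1]$.

**(A4)** Both $n^{1/5}h_1$ and $n^{1/5}h_2$ are bounded away from zero and infinity.

**THEOREM 1.** *Assume model (2.1) and (A1)–(A4). Let $\delta_n$ be either of the functions*

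$$
\tilde\phi-\phi\qquad\text{and}\qquad\hat\phi-\phi+\lambda_n\phi B .
$$

*Then, for every $x\in[0,1)$ and every $\epsilon\in(0,1)$,*

$$
\delta_n(x)=O_p(n^{-2/5}), \tag{3.5}
$$

$$
\int_0^{1-\epsilon}\delta_n(u)^2\,du=O_p(n^{-4/5}), \tag{3.6}
$$

$$
\sup_{0\le u\le1-\epsilon}|\delta_n(u)|=O_p\big(n^{-2/5}\sqrt{\log n}\big). \tag{3.7}
$$

Theorem 2 of LMNP asserts (3.5)–(3.7) for $\hat\phi-\phi$. We can now say exactly when that is true.

**COROLLARY 1.** *Under the conditions of Theorem 1, for every $x\in[0,1)$,*

$$
\lambda_n^{-1}\{\hat\phi(x)-\phi(x)\}\to-\phi(x)B(x)\quad\text{in probability}.
$$

*With $\hat\phi-\phi$ in place of $\delta_n$, the bound (3.5) holds if and only if $B(x)=0$. Each of (3.6) and (3.7) holds if and only if $\phi\equiv1$ on $[0,1-\epsilon]$.*

For an example, take Model 2 in Section 6 of LMNP:

$$
f_1(u)=3/2-u,\qquad f_2(z)=c(5-3z^2)/4,\qquad \phi(u)=1-u^2/2 .
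$$

Here $p$ is a polynomial that is positive on $\mathcal I$, and $\psi(z)=-6z^2/(5-3z^2)$ is strictly decreasing on $[0,1]$. Thus (A1) and (A2) hold. Since $\beta<0$ on $(0,1)$, the error of $\hat\phi(x)$ is of exact order $n^{-1/5}$ at every $x\in(0,1)$.

The gap in the published proof comes after display (A.4) of LMNP. There each $\hat G_{jk}$ other than $\hat G_{11}$ is taken to involve at most one partial derivative, but $\hat G_{02}$ involves $\hat p_2^{\,2}$. The diagonal term of $\hat G_{11}$, called $J_{1b}$ there, is small because $\int KL'=0$ for $L'(r)=-rK(r)/\nu_2$. For $\hat G_{02}$ the corresponding constant is $\int K^2\int(L')^2$, which is the positive constant in $\lambda_n$.

We treat only the triangle and only the estimation of $\phi$. Theorem 5 of LMNP, on general supports, includes the triangle and so also needs a correction. Their Corollary 1, on $f_1$ and $f_2$, takes the rate of $\hat\phi$ as an input. The estimator $\tilde\phi$ supplies that rate, but we do not re-examine that part of their work.

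## APPENDIX

### A.1. Proof of Theorem 1

Put $h=n^{-1/5}$, so that $n^{-1}=h^5$ and the target rate is $h^2$. Fix $\epsilon\in(0,1)$, let $n$ be large, and let $x$ and $u$ range over $[0,1-\epsilon]$. This covers (3.5) because $\epsilon$ is arbitrary. Constants $C$, and those implied by $O(\cdot)$, depend neither on $n$ nor on the points considered. We write $s=(u,v)$, $e=(e_0,e_1,e_2)=\hat{\mathbf p}-\mathbf p$, and

$$
\mathcal I_x=\{s\in\mathcal I:u\le x\},\qquad
\mathcal I^\circ=\{s:u\ge h_1,\ v\ge h_2,\ u+v\le1-h_1-h_2\}.
$$

The strip $\mathcal I\setminus\mathcal I^\circ$ has area $O(h)$. To treat both estimators at once, let $\gamma\in\{0,1\}$ and put

$$
\hat G_\gamma=\hat G-(0,0,0,\gamma\lambda_n\hat M),\qquad \hat\phi_\gamma(x)=\exp\int_0^x\Phi(\hat G_\gamma)\,du .
$$

Then $\hat\phi_0=\hat\phi$ and $\hat\phi_1=\tilde\phi$.

*Poisson sampling.* We may replace the sample size by an independent Poisson variable $N$ with mean $n$, keeping the factor $n^{-1}$ in (3.1). To see this, note that on $[0,1-\epsilon]$ the estimators use only the observations with $X_i\le1-\epsilon/2$. Given their number $N_1$, these observations have the same law under both sampling schemes. Under Poisson sampling, $N-N_1$ is independent of $N_1$ and is Poisson with mean $cn$ for a fixed $c>0$. Stirling's formula therefore gives, for all $m$,

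$$
P(N_1=m\mid N=n)=P(N_1=m)\,\frac{P(N-N_1=n-m)}{P(N=n)}\le C\,P(N_1=m).
$$

Thus the probability of any event determined by these observations is at most $C$ times its Poisson probability, and $O_p$ bounds carry over. From now on the sample is Poisson, so disjoint regions carry independent data.

For bounded $g$, let $\xi(g)=n^{-1}\sum_{i\le N}g(Z_i)-\int_{\mathcal I} gp$. Then

$$
\log E\exp\{\theta\xi(g)\}=n\int_{\mathcal I}\{\exp(\theta g/n)-1-\theta g/n\}\,p .
$$

In particular, $\xi(g)$ has mean zero, variance $n^{-1}\int g^2p$ and fourth cumulant $n^{-3}\int g^4p$.

We need one standard maximal bound. Let $g_\tau$ be indexed by a subset of $[0,1]$ or $[0,1]^2$, and let $\sigma\ge1/n$. Suppose that $E\xi(g_\tau)^2\le\sigma^2$, $|g_\tau|\le n\sigma/\sqrt{\log n}$ and $|g_\tau-g_{\tau'}|\le n|\tau-\tau'|$. Then

$$
\sup_\tau|\xi(g_\tau)|=O_p\big(\sigma\sqrt{\log n}\big). \tag{A.1}
$$

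Indeed, take $\theta=\pm\sqrt{\log n}/\sigma$ and use $\exp(y)-1-y\le y^2$ for $|y|\le1$. This gives $P\{|\xi(g_\tau)|>6\sigma\sqrt{\log n}\}\le2n^{-5}$. Sum this bound over an $n^{-2}$-net with $O(n^4)$ points. Moving $\tau$ to the nearest point of the net changes $\xi(g_\tau)$ by at most $(N/n+1)/n$.

*Reduction to one expansion.* Put $\Delta=\log\hat\phi_\gamma-\log\phi$. We will find nonrandom functions $g_x$ such that

$$
\sup_x\big|\Delta(x)+(1-\gamma)\lambda_nB(x)-\xi(g_x)\big|=O_p(h^2), \tag{A.2}
$$

$$
\sup_xE\xi(g_x)^2=O(h^4),\qquad \sup_x|\xi(g_x)|=O_p\big(h^2\sqrt{\log n}\big). \tag{A.3}
$$

Since $\lambda_n=O(h)$, these imply $\sup|\Delta|=O_p(h)$. Hence $\hat\phi_\gamma-\phi=\phi\Delta+O_p(h^2)$, and so $\delta_n(x)=\phi(x)\xi(g_x)+O_p(h^2)$, both uniformly in $x$. The first part of (A.3) and Markov's inequality then give (3.5) and (3.6). The second part gives (3.7). It remains to prove (A.2) and (A.3).

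*The smoother.* The matrices $\mathbf A(s)$ are uniformly positive definite. By convexity, $\mathcal I$ contains $s+\min(h_1,h_2)(\mathcal I-s)$. After rescaling by the bandwidths, the domain of integration in $\mathbf A(s)$ therefore contains a disc of fixed radius in $[-1,1]^2$. On each such disc, the Gram matrix of the six monomials with weight $K(t_1)K(t_2)$ is positive definite. Compactness of the set of centers makes this uniform.

It follows that $|k_0|\le Ch^{-2}$ and $|k_1|+|k_2|\le Ch^{-3}$. By (A3), each $k_j$ is Lipschitz in $s$ with constant $O(h^{-4})$, and it vanishes unless $z-s\in[-h_1,h_1]\times[-h_2,h_2]$. On $\mathcal I^\circ$ the matrix $\mathbf A$ is constant, so $k_j(s,z)=k_j^\circ(z-s)$ there. By the symmetry of $K$, each linear monomial is then orthogonal to the other five, which gives

$$
k_j^\circ(t)=\frac{t_jK_h(t)}{\nu_2h_j^2},\qquad j=1,2. \tag{A.4}
$$

By construction, the $k_j$ reproduce the value and the first derivatives of every quadratic polynomial. If $H$ is the Hessian of $p$, Taylor's formula therefore gives

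$$
Ee_j(s)=\int_{\mathcal I-s}k_j(s,s+t)\int_0^1(1-r)\,t^\top\{H(s+rt)-H(s)\}\,t\,dr\,dt. \tag{A.5}
$$

Thus $Ee_0=O(h^2)$ and $Ee=O(h)$. The centered part of $e_j(s)$ is $\xi(k_j(s,\cdot))$. Its variance is $O(h^3)$ for $j=0$ and $O(h)$ for $j=1,2$, and its fourth cumulant is $O(h^5)$. Together with (A.1) for $\sigma=Ch^{1/2}$, these bounds yield

$$
Ee_0^2=O(h^3),\qquad E|e|^4=O(h^2),\qquad \sup_s|e(s)|=o_p(1). \tag{A.6}
$$

*Linearization.* We have $G=\langle F(v,\mathbf p)\rangle$, where

$$
F(v,\mathbf p)=\big(p_1/p_0,\ vp_2/p_0,\ vp_1p_2/p_0^2,\ v^2p_2^2/p_0^2\big).
$$

Let $F_j=\partial F/\partial p_j$, evaluated at the true $\mathbf p$, and put $\ell=\sum_{j=0}^2\langle F_je_j\rangle$. The function $F$ is quadratic in $(p_1,p_2)$. We expand it exactly in these two arguments and apply the mean value theorem in $p_0$. With probability tending to one, this gives, for all $u$,

$$
\hat G_\gamma-G=\ell+\Big(0,\,0,\,\Big\langle\frac{ve_1e_2}{p^2}\Big\rangle,\,\Big\langle\frac{v^2e_2^2}{p^2}\Big\rangle-\gamma\lambda_nM\Big)+O\big(\langle|e_0|(|e|+h)\rangle\big).
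$$

By (A.6), $\hat G_\gamma-G$ is uniformly $o_p(1)$. On the same event as above, $|\hat G_\gamma-G|^2\le C\rho$, where

$$
\rho=h^2+|\ell|^2+\big\langle|e|^4+|e_0|(|e|+h)\big\rangle .
$$

Since $D$ is bounded away from zero on $[0,1-\epsilon]$, the second derivatives of $\Phi$ are bounded near $G([0,1-\epsilon])$. Its last two partial derivatives at $G$ are $1/D$ and $-\beta/D$. Hence, with probability tending to one, for all $u$,

$$
\Phi(\hat G_\gamma)-\beta=\nabla\Phi(G)\cdot\ell+q+\gamma\lambda_n\frac{\beta M}{D}+O(\rho),\qquad
q=\frac1D\Big\langle\frac{ve_1e_2-\beta v^2e_2^2}{p^2}\Big\rangle. \tag{A.7}
$$

Each entry of $\ell(u)$ has mean $O(h)$. Its centered part is $\xi(g)$ for a function $g$ that is $O(h^{-2})$ and vanishes outside a strip of width $2h_1$. Its variance is therefore $O(h^5\cdot h^{-4}\cdot h)=O(h^2)$. With (A.6) and the Cauchy–Schwarz inequality we get $E\rho=O(h^2)$, and so

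$$
\int_0^{1-\epsilon}\rho\,du=O_p(h^2). \tag{A.8}
$$

*The linear term.* We have

$$
\int_0^x\nabla\Phi(G)\cdot\ell\,du=\sum_{j=0}^2\int_{\mathcal I_x}W_je_j\,ds,\qquad W_j=\frac{\nabla\Phi(G)\cdot F_j}{1-u}.
$$

By (A2), the $W_j$ are Lipschitz on $\mathcal I_{1-\epsilon}$. The centered part of this expression is $\xi(g_x)$, where

$$
g_x=\sum_{j=0}^2g_{x,j},\qquad g_{x,j}(z)=\int_{\mathcal I_x}W_j(s)k_j(s,z)\,ds .
$$

Fix $j$. Let $w$ equal $W_j$ on $U=\mathcal I_x\cap\mathcal I^\circ$ and vanish elsewhere. Since $U$ is a convex polygon of bounded perimeter and $W_j$ is Lipschitz,

$$
\int_{\mathbb R^2}|w(s-t)-w(s)|\,ds\le C|t|. \tag{A.9}
$$

For the mean, extend $H$ by zero outside $\mathcal I$. By (A.9),

$$
\int w(s)\{H(s+t)-H(s)\}\,ds=\int\{w(s-t)-w(s)\}H(s)\,ds=O(|t|).
$$

Inserting this into (A.5) gives $|\int_UW_jEe_j|\le C\int|t|^3|k_j^\circ(t)|\,dt=O(h^2)$. The set $\mathcal I_x\setminus U$ also contributes $O(h^2)$, since it has area $O(h)$ and $Ee_j=O(h)$. Hence

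$$
\int_0^x\nabla\Phi(G)\cdot\ell\,du=\xi(g_x)+O(h^2). \tag{A.10}
$$

For the variance, write the contribution of $U$ to $g_{x,j}(z)$ as

$$
\int\{w(z-t)-w(z)\}k_j^\circ(t)\,dt+w(z)\int k_j^\circ(t)\,dt .
$$

The last integral is zero or one, and $\int|t||k_j^\circ(t)|\,dt=O(1)$. By (A.9), this contribution has bounded $L_1$ norm. The contribution of $\mathcal I_x\setminus U$ has $L_1$ norm $O(h\cdot h^{-1})$. Thus $\int|g_x|\le C$, while the bounds on $k_j$ give $|g_x|\le C/h$. Consequently $E\xi(g_x)^2\le C/(nh)=Ch^4$. Also $|g_x-g_{x'}|\le Ch^{-3}|x-x'|$, so (A.1) applies with $\sigma=Ch^2$. This proves (A.3).

*The quadratic term.* For $i,j\in\{1,2\}$, the bound $Ee=O(h)$ and the Lipschitz continuity of $p$ give

$$
Ee_i(s)e_j(s)=n^{-1}p(s)\int_{\mathcal I}k_i(s,z)k_j(s,z)\,dz+O(h^2).
$$

By (A.4), $\int k_1^\circ k_2^\circ=0$ and $n^{-1}\int(k_2^\circ)^2=\lambda_n$. On $\mathcal I^\circ$ we therefore have

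$$
Ee_1e_2=O(h^2),\qquad Ee_2^2=\lambda_np+O(h^2).
$$

On the remaining strip, which has area $O(h)$, the same equations hold with error $O(h)$. Integrating gives

$$
\int_0^xEq\,du=-\lambda_nB(x)+O(h^2). \tag{A.11}
$$

Next, $e(u,v)$ and $e(u,v')$ are independent when $|v-v'|>2h_2$. Writing $\operatorname{var}q(u)$ as a double integral of covariances, we get

$$
\operatorname{var}q(u)\le Ch\sup_sE|e(s)|^4=O(h^3).
$$

Divide $[0,1-\epsilon]$ into consecutive intervals $J_m$ of length $3h_1$, the last possibly shorter. Put $\zeta_m=\int_{J_m}(q-Eq)$ and $\bar\zeta_m=\int_{J_m}|q-Eq|$. Then

$$
\sup_x\Big|\int_0^x(q-Eq)\,du\Big|\le\max_k\Big|\sum_{m\le k}\zeta_m\Big|+\Big(\sum_m\bar\zeta_m^2\Big)^{1/2},
$$

and by the Cauchy–Schwarz inequality,

$$
\sum_mE\zeta_m^2\le\sum_mE\bar\zeta_m^2\le3h_1\int_0^{1-\epsilon}\operatorname{var}q(u)\,du=O(h^4).
$$

The centered variables $\zeta_m$ with even $m$ use data from disjoint strips and are therefore independent. The same holds for odd $m$. Apply Kolmogorov's maximal inequality to each of these two sequences, and Markov's inequality to $\sum_m\bar\zeta_m^2$. This yields

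$$
\sup_x\Big|\int_0^x(q-Eq)\,du\Big|=O_p(h^2). \tag{A.12}
$$

Finally, integrate (A.7) over $[0,x]$ and insert (A.8) and (A.10)–(A.12). This gives (A.2) and completes the proof. ∎

### A.2. Proof of Corollary 1

By Theorem 1, $\lambda_n^{-1}(\hat\phi-\phi)$ converges in probability to the continuous function $-\phi B$, uniformly on $[0,1-\epsilon]$. By (A4), $\lambda_n$ is of exact order $n^{-1/5}$. Hence (3.5) fails for $\hat\phi-\phi$ when $B(x)\ne0$, and (3.6) and (3.7) fail when $B$ is not identically zero on $[0,1-\epsilon]$. In the remaining cases these bounds follow from Theorem 1.

Since $B(0)=0$ and $B'=\beta M/D$ with $M/D>0$, the function $B$ vanishes on $[0,1-\epsilon]$ exactly when $\beta$ does. Because $\phi(0)=1$, this is equivalent to $\phi\equiv1$ on that interval. ∎
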